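# A NEARLY OPTIMAL RATE OF METASTABILITY FOR KORPELEVICH'S EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Korpelevich's extragradient algorithm with step size $\alpha<1/L$ for solvable monotone $L$-Lipschitz variational inequalities in $\mathbb R^d$. Pischke's rate of metastability for it involves on the order of $\varepsilon^{-d}$ nested squarings and as many evaluations of the counterfunction $g$. We give a rate with only $\lfloor d/2\rfloor$ squarings, whatever the error $\varepsilon$, and with $O(1/\varepsilon)$ evaluations of $g$ in fixed dimension. For small $\varepsilon$ and nondecreasing $g\ge1$, we prove a lower bound of the same form. If also $g(n)\ge n$ and the remaining parameters are fixed, the two bounds agree up to a factor $O(\log(1/\varepsilon))$ in the number of evaluations of $g$. For $g(n)=n+m$ and fixed small $\varepsilon$, the least uniform rate has exact order $m^{2^{\lfloor d/2\rfloor}}$.

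**Keywords:** Extragradient algorithm; metastability; fluctuations; lower bounds; proof mining

**MSC2020 Classification:** 47J25, 47H05, 49J40, 03F10

## 1. Introduction

Fix a nonempty closed convex set $C\subseteq\mathbb R^d$ and a mapping $T:\mathbb R^d\to\mathbb R^d$ which is monotone and $L$-Lipschitz on $C$:
$$\langle Tx-Ty,x-y\rangle\ge0,\qquad \|Tx-Ty\|\le L\|x-y\|\qquad(x,y\in C).$$
Let $\mathrm{VIP}(T,C)$ consist of those $u^*\in C$ with $\langle Tu^*,u-u^*\rangle\ge0$ for all $u\in C$. The extragradient algorithm approximates such a point from $u^0\in C$ by
$$\bar u^k=P_C(u^k-\alpha Tu^k),\qquad u^{k+1}=P_C(u^k-\alpha T\bar u^k),$$
where $P_C$ denotes the metric projection.

**Theorem 1** (Korpelevich [11]). *If $\mathrm{VIP}(T,C)\neq\emptyset$ and $0<\alpha L<1$, then $(u^k)$ has a limit, which lies in $\mathrm{VIP}(T,C)$.*

This convergence has in general no computable rate (see [14, 15]). One therefore asks for a *rate of metastability* in Tao's sense [17]. Given $\varepsilon>0$ and a counterfunction $g:\mathbb N\to\mathbb N$, this is a bound on some $N$ with
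$$\forall i,j\in[N,N+g(N)]\ \big(\|u^i-u^j\|\le\varepsilon\ \text{ and }\ \|u^i-\bar u^i\|\le\varepsilon\big).\tag{1}$$
For fixed $\alpha,L$ and $B>0$, let $\Omega_d(\varepsilon,g)$ be the least bound that is valid for all problems in $\mathbb R^d$ having a solution within distance $B$ of $u^0$.

Pischke [15, Theorem 12] obtained such a bound from the general results of Kohlenbach, Leuştean and Nicolae [8] on Fejér monotone sequences. His bound is an iterate of a map of the form $n\mapsto c(\varepsilon)g(n)^2$. The number $P$ of iterations comes from covering a ball and has order $\varepsilon^{-d}$. The square is the cost of finding an approximate solution that is accurate enough for the current interval. The extensions of [8] in [5, 9, 16] likewise search for a new approximate solution in every round. The general shape of such rates is discussed in [10]. Last-iterate estimates for the residual are also known [1, 7, 18], but inserting them into this scheme does not change the number of squarings.

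We show that only $\lfloor d/2\rfloor$ squarings are needed, and that this number is optimal for small $\varepsilon$. Let $g\ge1$ be nondecreasing, put $\tilde g(n)=n+g(n)$, and for $K\ge1$ define
$$\Psi_0=0,\qquad \Psi_{2j+1}=\tilde g^{(K)}(\Psi_{2j}),\qquad \Psi_{2j+2}=\Psi_{2j}+(\Psi_{2j+1}-\Psi_{2j})^2.\tag{2}$$
The $d$-th term of this sequence governs the algorithm in $\mathbb R^d$. In the following summary, $\varepsilon$ is small and constants may depend on $d,\alpha L,B$.

* We have $\Omega_d(\varepsilon,g)\le\Psi_d$ for an explicit $K=O(\varepsilon^{-2}\log(1/\varepsilon))$ that is polynomially bounded in $d$. If each step may be followed by a multiplication by a number polynomial in $1/\varepsilon$, then $K=O(1/\varepsilon)$ suffices (Theorem 12).
* For *every* nondecreasing $g\ge 1$, we have $\Omega_d(\varepsilon,g)>\Psi_d$ whenever $K\le\alpha LB/(1000d\varepsilon)$ (Theorem 15).
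* If also $g(n)\ge n$, then $\Omega_d(\varepsilon,g)$ lies between the values of $\Psi_d$ for $K$ of order $\varepsilon^{-1}$ and of order $\varepsilon^{-1}\log(1/\varepsilon)$ (Corollary 16).

For example, if $g(n)=n+m$, the rate in [15] grows like $m^{2^P}$, whereas the true order is $m^{2^{\lfloor d/2\rfloor}}$. If $g(n)=n+1$, the rate in [15] is doubly exponential in $\varepsilon^{-d}$, whereas the truth lies between $e^{c/\varepsilon}$ and $e^{(c'/\varepsilon)\log(1/\varepsilon)}$. Replacing $P$ by a smaller power of $1/\varepsilon$ would give neither conclusion.

The proof rests on two facts. The iterates cannot oscillate along a line, so many fluctuations always span two directions. These directions can be chosen almost orthogonal to given directions of motion that occur after the square of the elapsed time. Each squaring thus uses up two dimensions.

## 2. Preliminary quantitative estimates

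Fix $u^*\in\mathrm{VIP}(T,C)$ and $B>0$ with $\|u^0-u^*\|\le B$. Put
$$F=\alpha T,\quad \sigma=\alpha L\in(0,1),\quad R=\frac B{\sqrt{1-\sigma^2}},\quad \varphi_k=\|u^k-\bar u^k\|,\quad\Delta_k=u^{k+1}-u^k.$$
Since $P_C$ is nonexpansive, $\|u^{k+1}-\bar u^k\|\le\varphi_k$, and hence $\|\Delta_k\|\le2\varphi_k$.

An *$\eta$-jump* is a pair $p<q$ with $\|u^p-u^q\|>\eta$. An interval $[a,b]$ of integers *contains $J$ $\eta$-jumps* if there are $\eta$-jumps $(p_i,q_i)$ with $a\le p_1<q_1\le p_2<\dots<q_J\le b$.

The first two lemmas are known, and we include their short proofs. The first is Korpelevich's basic estimate.

**Lemma 2.** *For $p\in C$ and $k\in\mathbb N$,*
$$\|u^{k+1}-p\|^2\le\|u^k-p\|^2-(1-\sigma^2)\varphi_k^2+2\langle F\bar u^k,p-\bar u^k\rangle.\tag{3}$$
*Consequently $\|u^k-u^*\|$ is nonincreasing, $\sum_k\varphi_k^2\le R^2$, and $\|u^l-u^k\|\le2B$ and $\|u^l-\bar u^k\|\le3R$ for all $k,l$.*

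*Proof.* The projection inequality for $u^{k+1}$ gives
$$\|u^{k+1}-p\|^2\le\|u^k-p\|^2-\|\Delta_k\|^2+2\langle F\bar u^k,p-u^{k+1}\rangle.$$
With $t=\|u^{k+1}-\bar u^k\|$, the projection inequality for $\bar u^k$ gives
$$\begin{aligned}-\|\Delta_k\|^2+2\langle F\bar u^k,\bar u^k-u^{k+1}\rangle&=-\varphi_k^2-t^2+2\langle u^k-F\bar u^k-\bar u^k,u^{k+1}-\bar u^k\rangle\\&\le-\varphi_k^2-t^2+2\sigma\varphi_kt\le-(1-\sigma^2)\varphi_k^2.\end{aligned}$$
This proves (3). For $p=u^*$, the last term of (3) is nonpositive by monotonicity. The other claims follow by summation and the triangle inequality. □

The second is the last-iterate estimate of Cai, Oikonomou and Zheng [1].

**Lemma 3.** *For $l\ge1$ and $y\in C$,*
$$\varphi_l\le\frac{3R}{\sqrt l},\qquad\langle Fy,u^l-y\rangle\le\frac{3R}{\sqrt l}\|u^l-y\|.$$

*Proof.* For $k\ge1$, the vector $\nu^k=u^{k-1}-F\bar u^{k-1}-u^k$ lies in the normal cone of $C$ at $u^k$. Put $w^k=Fu^k+\nu^k$. For $k\ge0$ and $x=\bar u^k-u^k$, we have
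$$\|w^{k+1}+\Delta_k\|=\|Fu^{k+1}-F\bar u^k\|\le\|\Delta_k-x\|.$$
In particular $\|w^{k+1}\|\le3\varphi_k$. For $k\ge1$, squaring gives the first inequality in
$$\begin{aligned}\|w^{k+1}\|^2&\le\|x\|^2-2\langle x+w^{k+1},\Delta_k\rangle\le\|x\|^2-2\langle x+Fu^k,\Delta_k\rangle\\&\le-\|x\|^2-2\langle Fu^k,x\rangle\le-\|x\|^2-2\langle w^k,x\rangle\le\|w^k\|^2.\end{aligned}$$
The second uses monotonicity and $\langle\nu^{k+1},\Delta_k\rangle\ge0$. The third is the projection inequality for $\bar u^k$, and the fourth uses $\langle\nu^k,x\rangle\le0$.

It follows that $l\|w^l\|^2\le9R^2$. Since $u^l=P_C(u^l+\nu^l)$, we have $\varphi_l\le\|w^l\|$. Finally, $\langle Fy,u^l-y\rangle\le\langle Fu^l,u^l-y\rangle\le\langle w^l,u^l-y\rangle$. □

Let
$$D_s=\operatorname{conv}\{u^l-u^{l'}:l,l'\ge s\}.$$
These convex sets contain $0$ and decrease with $s$. Directions in $D_s$ control the variation of the sequence on intervals of length at most $\sqrt s$.

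**Lemma 4.** *If $a<b$ and $v\in D_{(b-a)^2}$, then $\sum_{a\le k<b}|\langle\Delta_k,v\rangle|\le40R^2$.*

*Proof.* Let $l\ge(b-a)^2$ and $f_l(k)=\|u^k-u^l\|^2\in[0,4R^2]$. By (3) and Lemma 3,
$$f_l(k+1)-f_l(k)\le\frac{18R^2}{b-a}.$$
The positive variation of $f_l$ on $[a,b]$ is thus at most $18R^2$, and its total variation is at most $2\cdot18R^2+4R^2$. Now $2\langle\Delta_k,u^l-u^{l'}\rangle$ is the increment of $f_{l'}-f_l$ at $k$. This proves the claim for $v=u^l-u^{l'}$, and convexity gives the rest. □

Next, the iterates form an almost nonexpansive sequence, a notion studied by Djafari Rouhani [4]. We need the following explicit form.

**Lemma 5.** *For all $k,l$, we have $\|u^{k+1}-u^{l+1}\|^2\le\|u^k-u^l\|^2+8\varphi_k\varphi_l$.*

*Proof.* Put $m^k=(u^k+u^{k+1})/2$, so that $\|m^k-\bar u^k\|\le\varphi_k$. By (3),
$$\langle\Delta_k,m^k-\bar u^l\rangle\le\langle F\bar u^k,\bar u^l-\bar u^k\rangle.$$
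Add the same inequality with $k,l$ exchanged. By monotonicity the resulting right-hand side is nonpositive. Therefore
$$\begin{aligned}\|u^{k+1}-u^{l+1}\|^2-\|u^k-u^l\|^2&=2\langle\Delta_k,m^k-m^l\rangle+2\langle\Delta_l,m^l-m^k\rangle\\&\le2\langle\Delta_k,\bar u^l-m^l\rangle+2\langle\Delta_l,\bar u^k-m^k\rangle\le8\varphi_k\varphi_l.\qquad\square\end{aligned}$$

As a consequence, the sequence can hardly turn back while it stays near a line.

**Lemma 6.** *Let $a\le b\le c$ and $\rho>0$. Suppose that $u^a,\dots,u^c$ lie within distance $\rho$ of a line and that $\sum_{a\le k<c}\varphi_k^2\le\rho^2/4$. Then*
$$\|u^a-u^b\|+\|u^b-u^c\|\le\|u^a-u^c\|+10\rho.$$

*Proof.* Let $y_k\in\mathbb R$ be the coordinate of the projection of $u^k$ onto the line. For indices in $[a,c]$,
$$|y_k-y_l|^2\le\|u^k-u^l\|^2\le|y_k-y_l|^2+4\rho^2,\qquad|y_{k+1}-y_k|\le\rho.$$
If $y_b$ lies between $y_a$ and $y_c$, the claim holds with $4\rho$ in place of $10\rho$. Otherwise, after reflecting the coordinate if necessary, $y_b>y:=\max\{y_a,y_c\}$. The claim then holds with $4\rho+2(y_b-y)$, so it suffices to show $y_b-y\le3\rho$.

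Let $a'$ be the last index before $b$, and $c'$ the first index after $b$, at which $y_k\le y$. Put $h=c'-b$ and $f(k)=y_{k+h}-y_k$ for $a'\le k\le b$. Since $a'<a'+h<c'$, we have $f(a')>0$. On the other hand, $f(b)\le y-y_b<0$. The increments of $f$ have absolute value at most $2\rho$, so $|f(i)|\le\rho$ for some $i\in[a',b]$. By Lemma 5 and the Cauchy–Schwarz inequality,
$$(y_b-y)^2\le\|u^{b+h}-u^b\|^2\le\|u^{i+h}-u^i\|^2+8\sum_{i\le k<b}\varphi_k\varphi_{k+h}\le5\rho^2+2\rho^2.\qquad\square$$

For $\eta>0$, define
$$J(\eta)=2^{17}Q\,(\lceil\log_2Q\rceil+11),\qquad\text{where }Q=\left\lceil\frac{d^{3/2}R^2}{\eta^2}\right\rceil.$$
The next lemma is the main step: this many jumps produce two new directions.

**Lemma 7.** *Suppose that $[a,b]$ contains $J(\eta)$ $\eta$-jumps. Let $v_1,\dots,v_m\in D_{(b-a)^2}$ with $0\le m\le d$, and put $\delta=\eta/40$. Then there are orthogonal vectors $v,v'\in D_a$ of norm $\delta$ with*
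$$\sum_{i=1}^m|\langle v,v_i\rangle|\le\frac{\delta^2}{2\sqrt d},\qquad\sum_{i=1}^m|\langle v',v_i\rangle|\le\frac{\delta^2}{2\sqrt d}.$$

*Proof.* For $[p,q]\subseteq[a,b]$, put
$$W(p,q)=\frac1\delta\sum_{p\le k<q}\Big(\varphi_k^2+2\sqrt d\sum_{i=1}^m|\langle\Delta_k,v_i\rangle|\Big),\qquad\rho(p,q)=\delta+W(p,q).$$
Then $W$ is additive over adjacent intervals, and
$$\sum_{p\le k<q}\varphi_k^2\le\delta W(p,q)\le\rho(p,q)^2/4.$$
By Lemmas 2 and 4, $W(a,b)\le81d^{3/2}R^2/\delta\le3240Q\eta$.

We claim that, for some $[p,q]\subseteq[a,b]$, no line is within distance $\rho(p,q)$ of all the points $u^p,\dots,u^q$. Suppose otherwise. Then for $M\ge1$ and $n_0\le\dots\le n_M$ in $[a,b]$,
$$\sum_{i=1}^M\|u^{n_i}-u^{n_{i-1}}\|\le\|u^{n_M}-u^{n_0}\|+10(M-1)\delta+10\lceil\log_2M\rceil W(n_0,n_M).\tag{4}$$
This is trivial for $M=1$. For $M\ge2$, split the sum at $\lfloor M/2\rfloor$, apply the induction hypothesis to both parts, and join the two resulting chords by Lemma 6 with $\rho=\rho(n_0,n_M)$.

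Apply (4) to the endpoints of the $J=J(\eta)$ jumps. Since $R\le Q\eta$, we get
$$J\eta<2Q\eta+J\eta/2+32400\,Q\eta\lceil\log_22J\rceil,$$
and so $J<2^{16}Q\lceil\log_22J\rceil$. With $t=\lceil\log_2Q\rceil$, however,
$$\log_22J\le18+t+\log_2(t+11)\le2(t+11).$$
This gives $J<J$ and proves the claim.

Take $[p,q]$ as in the claim and put $\rho=\rho(p,q)$. Among $u^p,\dots,u^q$, choose $x,y$ at maximal distance, and choose $z$ at distance greater than $\rho$ from the line through them. By maximality, the projection $z'$ of $z$ onto this line lies between $x$ and $y$, and $\|y-x\|\ge\|z-x\|>\rho$.

Thus $y-x$ and $z-z'$ are orthogonal and have norm greater than $\rho\ge\delta$. Both are convex combinations of differences of $u^p,\dots,u^q$. Every such combination $e$ lies in $D_a$ and satisfies
$$\sum_i|\langle e,v_i\rangle|\le\frac{\delta W(p,q)}{2\sqrt d}\le\frac{\delta\rho}{2\sqrt d}.$$
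Scaling the two vectors down to norm $\delta$ gives $v$ and $v'$. □

**Proposition 8.** *Suppose that each of the intervals $[a_j,b_j]$, $0\le j<r$, contains $J(\eta)$ $\eta$-jumps, and that $a_l\ge(b_j-a_j)^2$ whenever $j<l$. Then $2r\le d$. If there is also an $\eta$-jump $(p,q)$ with $p\ge(b_j-a_j)^2$ for all $j$, then $2r+1\le d$.*

*Proof.* We build a list of vectors of norm $\delta=\eta/40$. For the first assertion, start with the empty list. For the second, start with $u^q-u^p$ scaled down to norm $\delta$.

Process $j=r-1,\dots,0$ in this order. When we reach $j$, all vectors in the list belong to $D_{(b_j-a_j)^2}$. If there are at most $d$ of them, Lemma 7 lets us append two more from $D_{a_j}$.

If the assertion failed, this process would give $v_1,\dots,v_{d+1}\in\mathbb R^d$ of norm $\delta$ with
$$\sum_{i<l}|\langle v_i,v_l\rangle|\le\frac{\delta^2}{2\sqrt d}\qquad(2\le l\le d+1).$$
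Their Gram matrix is $\delta^2(I+E)$, where the squared Frobenius norm of $E$ is at most $2d/(4d)<1$. It is therefore invertible, which is impossible for $d+1$ vectors in $\mathbb R^d$. □

The remaining two lemmas serve to reduce the number of evaluations of $g$ to $O(1/\varepsilon)$. The first uses the averaging argument behind Nemirovski's ergodic estimate [13].

**Lemma 9.** *Let $\delta>0$, and let $h\ge1$ and $M\ge9R^2h/\delta^2$ be integers. If $[n,n+M]$ contains no $\delta$-jump, then*
$$\|u^q-u^n\|\le\|u^p-u^n\|+5\delta\qquad\text{whenever }p\le q\le p+h.$$

*Proof.* Let $x=\frac1M\sum_{n\le k<n+M}\bar u^k\in C$. Then $\|x-u^n\|\le\delta+R/\sqrt M\le2\delta$. For $y\in C$, monotonicity and (3) give
$$2\langle Fy,\bar u^k-y\rangle\le\|u^k-y\|^2-\|u^{k+1}-y\|^2.$$
Averaging over $k$ with $y=\bar u^l$ yields $2\langle F\bar u^l,x-\bar u^l\rangle\le9R^2/M\le\delta^2/h$ for every $l$. By (3) again, $\|u^q-x\|^2\le\|u^p-x\|^2+\delta^2$. The triangle inequality finishes the proof. □

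The second is a discrete, perturbed version of the length bound for self-contracted curves [2, 12]. Its proof follows the argument of Daniilidis, Deville and Durand-Cartagena [3, Section 3].

**Lemma 10.** *Let $\eta,D>0$. Suppose that $x_1,\dots,x_K\in\mathbb R^d$ satisfy $\eta\le\|x_i-x_j\|\le D$ for $i\ne j$, and*
$$\|x_j-x_l\|\le\|x_i-x_l\|+\frac\eta{4d}\qquad(i<j<l).$$
*Then $K-1\le4\sqrt d\,(9\sqrt d)^dD/\eta$.*

*Proof.* Fix $i<K$. For $j>i$, write $x_j-x_i=t_je_j$ with $\|e_j\|=1$ and $t_j\ge\eta$. For $i<j<l$,
$$2t_jt_l\langle e_j,e_l\rangle\ge t_j^2+t_l^2-\Big(t_l+\frac\eta{4d}\Big)^2\ge-\frac{t_l\eta}{2d},$$
so $\langle e_j,e_l\rangle\ge-1/(4d)$. By Carathéodory's theorem, every point of $\operatorname{conv}\{e_j\}$ has squared norm at least $\frac1{d+1}-\frac1{4d}\ge\frac1{4d}$. Normalizing the point of least norm gives a unit vector whose inner product with every $e_j$ is at least $1/(2\sqrt d)$.

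Fix, independently of $i$, a $1/(4\sqrt d)$-net of the unit sphere with at most $(1+8\sqrt d)^d\le(9\sqrt d)^d$ elements. It contains a vector $\xi_i$ with
$$\langle\xi_i,x_j-x_i\rangle\ge\frac{\eta}{4\sqrt d}\qquad\text{for all }j>i.$$
For a fixed $\xi$ in the net, the numbers $\langle\xi,x_j\rangle$ lie in an interval of length $D$. Hence at most $4\sqrt dD/\eta$ indices $i<K$ have $\xi_i=\xi$. □

## 3. Quantitative convergence of Korpelevich's algorithm

From now on, $g:\mathbb N\to\mathbb N$ is nondecreasing and $g\ge1$. For upper bounds this is no restriction, since an arbitrary $g$ can be replaced by $n\mapsto\max\{1,g(0),\dots,g(n)\}$.

### 3.1. A rate of metastability

**Definition 11.** For integers $K,A\ge1$ and $s\in\mathbb N$, put $H(s)=h_K$, where
$$h_0=0,\qquad h_{i+1}=A\big(h_i+g(s+h_i)\big).$$
Define $\Psi_n=\Psi_n(K,A,g)$ by
$$\Psi_0=0,\qquad\Psi_{2j+1}=\Psi_{2j}+H(\Psi_{2j}),\qquad\Psi_{2j+2}=\Psi_{2j}+H(\Psi_{2j})^2.$$

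Both $H$ and $(\Psi_n)$ are nondecreasing. For $A=1$ we have $s+H(s)=\tilde g^{(K)}(s)$, which recovers (2). Computing $\Psi_d$ takes $\lceil d/2\rceil K$ evaluations of $g$ and $\lfloor d/2\rfloor$ squarings.

**Theorem 12.** *Let $T$ be monotone and $L$-Lipschitz on $C$, let $0<\alpha L<1$, and let $u^0\in C$ be within distance $B>0$ of a point of $\mathrm{VIP}(T,C)$. Given $\varepsilon>0$, choose either*

(a) $K=2J(\varepsilon)$ *and* $A=1$, *or*

(b) $K=\lceil4(9\sqrt d)^{d+1}B/\varepsilon\rceil+1$ *and* $A=2J(\varepsilon/(80d))^2$.

*Then, for every nondecreasing $g\ge1$,*
$$\exists N\le\Psi_d(K,A,g)\ \forall i,j\in[N,N+g(N)]\ \big(\|u^i-u^j\|\le\varepsilon\ \text{ and }\ \|u^i-\bar u^i\|\le\varepsilon\big).$$

*Proof.* Put $\eta=\varepsilon$ in case (a) and $\eta=\varepsilon/(80d)$ in case (b). Let $J=J(\eta)$, so that $J\ge9R^2/\eta^2$. By Lemma 3, $\varphi_i\le\varepsilon$ for all $i\ge J$. If the theorem fails, therefore,
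$$[N,N+g(N)]\text{ contains an $\varepsilon$-jump whenever }J\le N\le\Psi_d.\tag{5}$$
We claim that then $[s,s+H(s)]$ contains $J$ $\eta$-jumps whenever $s+H(s)\le\Psi_d$.

In case (a), apply (5) to $N=\tilde g^{(i)}(s)$ for $J\le i<2J$.

In case (b), suppose that the claim fails for $s$. Put $t_i=h_i+g(s+h_i)$, so that $h_{i+1}=2J^2t_i$. For $1\le i\le K$, divide $[s+J^2t_{i-1},s+h_i]$ into $J$ consecutive intervals of length $Jt_{i-1}$. One of them contains no $\eta$-jump. Let $n_i$ be its left endpoint, and put $x_i=u^{n_i}$. Then
$$J\le n_1\le\dots\le n_K\le\Psi_d,\qquad[n_i,n_i+g(n_i)]\subseteq[s,s+t_i].$$
By Lemma 9,
$$\|u^q-x_l\|\le\|u^p-x_l\|+5\eta\qquad(s\le p\le q\le s+t_{l-1}).\tag{6}$$

Let $i<l$. By (6), all iterates with index in $[n_i,n_i+g(n_i)]$ lie within distance $\|x_i-x_l\|+5\eta$ of $x_l$. By (5), two of them are more than $\varepsilon$ apart. Hence
$$\|x_i-x_l\|>\varepsilon/2-5\eta\ge\varepsilon/4.$$
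For $i<j<l$, (6) also gives $\|x_j-x_l\|\le\|x_i-x_l\|+\varepsilon/(16d)$. Lemma 10, with separation $\varepsilon/4$ and $D=2B$, now yields $K-1\le32\sqrt d(9\sqrt d)^dB/\varepsilon$. This contradicts the choice of $K$ and proves the claim.

Finally, let $r=\lceil d/2\rceil$ and $[a_j,b_j]=[\Psi_{2j},\Psi_{2j+1}]$ for $j<r$. By the claim, each of these intervals contains $J$ $\eta$-jumps. For $j<l$,
$$a_l\ge\Psi_{2j+2}\ge(b_j-a_j)^2.$$
If $d$ is odd, then $2r=d+1$, contrary to Proposition 8. If $d$ is even, note that $\Psi_d\ge\Psi_1\ge J$. By (5) with $N=\Psi_d$, there is an $\eta$-jump $(p,q)$ with $p\ge\Psi_d\ge(b_j-a_j)^2$ for all $j<r$. As $2r+1=d+1$, this again contradicts Proposition 8. □

For $\varepsilon=1/(n+1)$, this is the conclusion of [15, Theorem 12] with a new bound. The bound does not involve $\|T0\|$ or the norms of the iterates.

### 3.2. Lower bounds

Our examples are unconstrained. They combine slow rotations, familiar from the bilinear lower bounds for the residual in [6], with a radial drift that slows down in stages, in the spirit of the one-dimensional examples in [14].

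Identify $\mathbb R^2$ with $\mathbb C$ and consider
$$Fz=\big(\lambda(|z|)+\mathrm i\,\omega(|z|)\big)z,\tag{7}$$
where $\lambda,\omega\ge0$ are continuous, piecewise $C^1$ and constant near $0$. Away from finitely many circles, the Jacobian in the polar frame at radius $r$ is
$$\begin{pmatrix}(r\lambda)'&-\omega\\(r\omega)'&\lambda\end{pmatrix}.$$
Integration along segments shows that $\sup_r(\lambda+\omega+r|\lambda'|+r|\omega'|)$ is a Lipschitz constant for $F$, and that $F$ is monotone if
$$(r\lambda)'\ge0\quad\text{and}\quad4\lambda\,(r\lambda)'\ge(r\omega')^2.\tag{8}$$
For $T=F/\alpha$, the algorithm reads $y_k=z_k-Fz_k$, $z_{k+1}=z_k-Fy_k$. We write $r_k=|z_k|$.

**Lemma 13.** *Let $F$ as in (7) be monotone and $1/4$-Lipschitz.*

(i) *For all $k$, we have $0\le r_k-r_{k+1}\le\big(\lambda(|y_k|)+\omega(|y_k|)\,\omega(r_k)\big)r_k$.*

(ii) *If $m\ge1$, $r_N\ge4\varepsilon$ and $|Fz_k|\ge5\varepsilon/m$ for $N\le k<N+m$, then $[N,N+m]$ contains an $\varepsilon$-jump of $(z_k)$.*

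*Proof.* (i) The first inequality is Lemma 2 with $u^*=0$. Let $\mu_1,\mu_2$ be the values of $\lambda+\mathrm i\omega$ at $r_k$ and $|y_k|$. Then $z_{k+1}=(1-\mu_2+\mu_1\mu_2)z_k$. Bounding the modulus of this factor below by its real part gives the second inequality.

(ii) Suppose that there is no such jump. Then each $z_k$ with $k\in[N,N+m]$ makes an angle of at most $\arcsin(1/4)<\pi/12$ with $z_N$. For $N\le k<N+m$, the vector $Fz_k$ thus makes an angle of at most $\pi/3$ with $\xi=e^{\mathrm i\pi/4}z_N/r_N$. Since $|Fy_k-Fz_k|\le|Fz_k|/4$, we get $\langle Fy_k,\xi\rangle\ge|Fz_k|/4$. Summing gives $|z_N-z_{N+m}|\ge5\varepsilon/4$, a contradiction. □

**Lemma 14.** *Let $b>0$ and let $K$ be an integer with $1\le K\le\sigma b/(1000\sqrt d\,\varepsilon)$. Let $1\le m_0\le\dots\le m_{K-1}$ be integers, and put $S_i=m_0+\dots+m_i$. On each of $\mathbb R$ and $\mathbb R^2$ there is a monotone $\sigma$-Lipschitz map $F$ with $F0=0$ whose iteration from $z_0=b$ satisfies:*

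(i) *$[N,N+m_i]$ contains an $\varepsilon$-jump whenever $i<K$ and $N\le2S_i$.*

*On $\mathbb R^2$ it satisfies in addition:*

(ii) *$[N,N+m_{K-1}]$ contains an $\varepsilon$-jump whenever $N\le dS_{K-1}^2$.*

*Proof.* Put $\ell=b/(16K)\ge60\varepsilon$ and $\lambda_i=10\varepsilon/(bm_i)<1$. Let $\lambda$ equal $\lambda_i$ on $[b-(4i+3)\ell,\,b-4i\ell]$ for $i<K$. Let it equal $\lambda_0$ on $[b,\infty)$ and $0$ on $[0,b-4K\ell]$, and interpolate affinely on the gaps. Let $\omega$ be the constant $\theta$, where $\theta=\lambda_{K-1}$ for the plane. For the line, take $\theta=0$ and restrict (7) to $\mathbb R$.

Since $\lambda$ is nondecreasing, (8) holds. The Lipschitz constant is at most $(2+16K)\lambda_0\le180K\varepsilon/b\le\sigma/4$.

We have $r_k\le b$ and $|y_k|\le r_k+20\varepsilon\le r_k+\ell$. By Lemma 13(i), each step lowers $r_k$ by at most $2\lambda_0b\le\ell$. Once $r_k\le b-(4i+1)\ell$, each step lowers it by at most
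$$(\lambda_i+\theta^2)b\le\frac{20\varepsilon}{m_i}\le\frac\ell{3m_i}.$$
So $(r_k)$ cannot fall below the band $[b-(4i+3)\ell,\,b-(4i+1)\ell]$ without first having more than $3m_i$ terms in it. These bands are disjoint, and therefore $r_k\ge b-(4i+3)\ell$ for all $k\le3S_i$. For such $k$ we have $r_k\ge b/2\ge4\varepsilon$ and $|Fz_k|\ge\lambda_ib/2=5\varepsilon/m_i$. Lemma 13(ii) gives (i).

Once $r_k\le b-(4K+1)\ell$, we have $\lambda(|y_k|)=0$, so each step lowers $r_k$ by at most $\theta^2b$. Thus, for all $k$,
$$r_k\ge b-(4K+2)\ell-k\theta^2b\ge\big(\tfrac58-k\theta^2\big)b.$$
If $k\le dS_{K-1}^2+m_{K-1}\le2dK^2m_{K-1}^2$, then $k\theta^2\le200dK^2\varepsilon^2/b^2\le1/8$. In the plane this gives $r_k\ge b/2$ and $|Fz_k|\ge\theta b/2=5\varepsilon/m_{K-1}$. Lemma 13(ii) gives (ii). □

**Theorem 15.** *Let $0<\alpha L<1$, let $g\ge1$ be nondecreasing, and let $K$ be an integer with*
$$1\le K\le\frac{\alpha LB}{1000\,d\,\varepsilon}.$$
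*There are a monotone $L$-Lipschitz map $T$ on $C=\mathbb R^d$ with $T0=0$ and a starting point with $\|u^0\|\le B$ such that $[N,N+g(N)]$ contains an $\varepsilon$-jump for every $N\le\Psi_d(K,1,g)$. In particular, $\Omega_d(\varepsilon,g)>\Psi_d(K,1,g)$.*

*Proof.* Write $\mathbb R^d$ as a product of factors indexed by the $j\ge 0$ with $2j<d$. The factor $j$ is a plane if $2j+2\le d$ and a line otherwise. On it, take the map from Lemma 14 with
$$b=B/\sqrt d,\qquad m_i=g\big(\tilde g^{(i)}(\Psi_{2j})\big).$$
Let $\alpha T$ be the product of these maps, and start at $b$ in every factor. The algorithm acts on each factor separately, and a jump in one factor is a jump of $(u^k)$.

Let $N\le\Psi_d$. Choose the largest $j$ with $2j<d$ and $2\Psi_{2j}\le N$. We work in the factor $j$, and put $s=\Psi_{2j}$ and $n_i=\tilde g^{(i)}(s)$.

Suppose first that $N\le n_K$. Then $n_i\le N\le n_{i+1}=s+S_i$ for some $i<K$. Since $s\le N/2$, we have $N\le2S_i$. Also $g(N)\ge m_i$, so Lemma 14(i) applies.

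Now suppose that $N>n_K=\Psi_{2j+1}$. Then $2j+2\le d$, so the factor is a plane. Moreover $N\le2\Psi_{2j+2}$: this follows from $N\le\Psi_d$ if $2j+2=d$, and from the maximality of $j$ otherwise. Since $H$ is nondecreasing,
$$N\le2\sum_{l\le j}H(\Psi_{2l})^2\le dH(s)^2=dS_{K-1}^2.$$
Also $g(N)\ge m_{K-1}$, so Lemma 14(ii) applies. □

**Corollary 16.** *Fix $d,\alpha,L,B$ with $0<\alpha L<1$.*

(i) *There are $c_1,c_2,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all nondecreasing $g$ with $g(n)\ge\max\{n,1\}$,*
$$\Psi_d\big(\lfloor c_1\varepsilon^{-1}\rfloor,1,g\big)<\Omega_d(\varepsilon,g)\le\Psi_d\big(\lceil c_2\varepsilon^{-1}\log(1/\varepsilon)\rceil,1,g\big).$$

(ii) *For fixed $\varepsilon\le\alpha LB/(1000d)$ and $g(n)=n+m$,*
$$\Omega_d(\varepsilon,g)=\Theta\big(m^{2^{\lfloor d/2\rfloor}}\big)\qquad(m\to\infty).$$

(iii) *For $g(n)=n+1$, there are $c,c'>0$ with $e^{c/\varepsilon}\le\Omega_d(\varepsilon,g)\le e^{(c'/\varepsilon)\log(1/\varepsilon)}$ for all small $\varepsilon$.*

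*Proof.* (i) The lower bound is Theorem 15. For the upper bound, the map $E(h)=h+g(s+h)$ is nondecreasing and satisfies $E(h)\ge2h$. Hence $AE(h)\le E^{(t)}(h)$ for $t=1+\lceil\log_2A\rceil$. By induction,
$$\Psi_d(K,A,g)\le\Psi_d(Kt,1,g).$$
In Theorem 12(b) we have $K=O(1/\varepsilon)$ and $t=O(\log(1/\varepsilon))$.

(ii) For $A=1$ we have $H(s)=(2^K-1)(s+m)$. So for every $K\ge1$, $\Psi_d(K,1,g)$ is a polynomial in $m$ of degree $2^{\lfloor d/2\rfloor}$. Apply Theorem 12(a), and Theorem 15 with $K=1$.

(iii) For $m=1$, the same formula shows that $\Psi_d(K,1,g)$ is a nonconstant polynomial in $2^K$ depending only on $d$. Apply (i). □

The growth condition on $g$ in Corollary 16(i) cannot be dropped. Indeed, for $d\ge2$, the dependence of $K$ on $\varepsilon$ in Theorem 12(a) is optimal up to the logarithm.

**Proposition 17.** *Let $d\ge2$, $0<\alpha L<1$, and let $K$ be an integer with $1\le K\le B^2/(5000\,d\,\varepsilon^2)$. Then $\Omega_d(\varepsilon,g)>\Psi_d(K,1,g)$ for some nondecreasing $g\ge1$.*

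*Proof.* Put $b=B/\sqrt d\ge70\varepsilon$ and $a=8\varepsilon$. Let $m$ be so large that $\theta=10\varepsilon/(bm)\le\sigma/100$. Let $m'\ge14(K+2)$ be so large that $\theta'=2/m'\le\theta$. We first construct a planar example with $z_0=b$ in which
$$[N,N+M]\text{ contains an $\varepsilon$-jump whenever }M\in\{m,m'\}\text{ and }N\le(K+1)M.\tag{9}$$

In (7), take
$$t(r)=\min\{1,\max\{0,r/a-1\}\},\qquad\lambda(r)=\frac{3\theta a\,t(r)}r,\qquad\omega(r)=\theta\,t(r)^2+\theta',$$
with $\lambda(0)=0$. On $(a,2a)$ we have
$$4\lambda(r\lambda)'\ge18\theta^2t\ge16\theta^2t^2\ge(r\omega')^2,$$
and elsewhere $(r\lambda)'=\omega'=0$. So $F$ is monotone. Moreover $\lambda\le3\theta/2$, $\omega\le2\theta$, $r|\lambda'|\le3\theta$ and $r|\omega'|\le4\theta$. Thus $F$ is $\sigma/4$-Lipschitz, and $0.96r_k\le|y_k|\le1.04r_k$.

By Lemma 13(i), each step lowers $r_k$ by at most $25\theta\varepsilon+4\theta^2b\le65\theta\varepsilon$. For $k\le(K+2)m\le3Km$, the total loss is at most $1950K\varepsilon^2/b\le b/2$. Hence $r_k\ge b/2\ge2a$ and $|Fz_k|\ge\theta b/2=5\varepsilon/m$. Lemma 13(ii) gives (9) for $M=m$.

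Each step lowers $r_k$ by less than $\varepsilon$. Once $r_k\le7\varepsilon$, we have $|y_k|\le a$, so each step lowers $r_k$ by at most $7\varepsilon\theta'^2$. For $k\le(K+2)m'$, therefore,
$$r_k\ge6\varepsilon-\frac{28\varepsilon k}{m'^2}\ge4\varepsilon,\qquad|Fz_k|\ge4\varepsilon\theta'=\frac{8\varepsilon}{m'}.$$
This gives (9) for $M=m'$.

Let $\kappa=\lfloor d/2\rfloor$. Choose $m_0<\dots<m_\kappa$ so that each pair $(m_j,m_{j+1})$ is admissible above and $m_{j+1}\ge m_j+K^2m_j^2$. Take the product of the $\kappa$ corresponding examples, adding a zero coordinate if $d$ is odd. Let $g(n)=m_j$ for the least $j$ with $n\le(K+1)m_j$, and let $g(n)=m_\kappa$ if there is no such $j$. By (9), no $N\le(K+1)m_\kappa$ satisfies (1).

On the other hand, $\Psi_{2j}\le m_j$ implies $H(\Psi_{2j})\le Km_j$ and, for $j<\kappa$, also $\Psi_{2j+2}\le m_{j+1}$. By induction, $\Psi_d\le\Psi_{2\kappa+1}\le(K+1)m_\kappa$. □

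We do not know whether the logarithms in Theorem 12(a) and Corollary 16(i) can be removed, and we have not determined the optimal dependence of $K$ on $d$.
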